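# How much memory can a bimodal kernel absorb? A sharp threshold for cross-validation with Gaussian spatio-temporal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bimodal kernels vanish at the origin and allow the bandwidth for a temporal trend to be cross-validated without a model for the error correlation. We determine how far the choice of kernel can take this idea. We consider a partially linear spatio-temporal model with a regular fixed design, Gaussian errors, a twice continuously differentiable trend, an accurate pilot estimate of the regression coefficients, and loss measured away from the boundary. Covariances summed over space decay like the power $-\alpha$ of the time lag, with $\alpha=1$ standing for short memory, and $\alpha$ is only known to lie in $[a,b]\subset(0,1]$. If $b\le 2a$, then for any reference kernel and any $\epsilon>0$ there is one signed bimodal kernel that, tuned by ordinary cross-validation, asymptotically incurs at most $1+\epsilon$ times the loss of the optimally tuned reference kernel, for every such $\alpha$. If $b>2a$, a bimodal kernel whose cross-validated bandwidth is asymptotically within a factor $1\pm\epsilon$ of optimal throughout $[a,b]$ has a worst-case risk constant that grows at least as a power of $1/\epsilon$. When short memory is included, the threshold is the Hurst index $3/4$.

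*AMS 2010 subject classifications:* primary 62G08; secondary 62M30, 62M10

*Keywords:* Bimodal kernel, Cross-validation, Long memory, Mellin transform, Spatio-temporal statistics

## 1. Introduction

In this paper, we ask how much dependence can be removed from cross-validation by the choice of kernel alone, and at what price. The question comes from Liu et al. [13], who fit a partially linear model to spatio-temporal data. For errors with summable covariances, they showed that the leading bias of the cross-validation score is proportional to $K(0)$. They therefore used one kernel with $K(0)=0$ both to select the bandwidth and to estimate the trend. However, their smoother pools all locations, so the relevant memory is that of the spatial average. Under the nonseparable covariances of Gneiting [7], this average can have long memory although every site has short memory (Section 5).

The failure of cross-validation under correlation is well documented [see, e.g., 1,3,11]. Hall et al. [9] studied leave-block-out and bootstrap selectors with suitably chosen block lengths. Bimodal kernels avoid this additional tuning [6,12], and De Brabanter et al. [5] established their asymptotic optimality for random designs with short-range dependence. Liu and Kong [14] allowed stronger correlation by using nonnegative kernels that vanish near the origin. Their conditions confine asymptotically all of the correlation to lags of at most the order of the bandwidth, which excludes nonsummable power laws. For such power laws, the risk of kernel smoothers was derived by Hall and Hart [8], and plug-in selectors estimate the memory parameter first [see, e.g., 2,17].

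Signed combinations of rescaled kernels go back to the generalized jackknife [20]. Savchuk et al. [19] used two-term combinations, including kernels with the middle cut out, to stabilize cross-validation. Savchuk and Hart [18] studied kernels that make one-sided cross-validation consistent for two different smoothness classes. Our construction draws on these ideas, but it must serve a continuum of memory exponents with a kernel that also remains efficient for estimation.

In essence, we find a dichotomy for Gaussian errors with memory exponent $\alpha\in[a,b]$, under the regularity conditions of Section 3. If $b\le2a$, cutting out the middle of a kernel repeatedly makes cross-validation as nearly optimal as desired, at an arbitrarily small cost in efficiency. If $b>2a$, the cost in worst-case efficiency diverges as the tolerance shrinks. To our knowledge, neither statement has appeared before. For equally spaced series with power-law spectra, we also give a finite-sample lower bound that covers general linear smoothers.

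Section 2 describes the model and the selector. Section 3 derives the limit of the selected bandwidth, and Section 4 establishes the dichotomy. Examples are given in Section 5, and all proofs are in Appendix A.

## 2. Model and estimation

### 2.1. Spatio-temporal semiparametric model

Following [13], we observe
$$
y_i=\boldsymbol x(\boldsymbol s_i,t_i)^\top\boldsymbol\beta+f(t_i)+\varepsilon(\boldsymbol s_i,t_i),\qquad i\in\{1,\dots,N\},
$$
at fixed points $(\boldsymbol s_i,t_i)\in[0,1]^d\times[0,1]$. In vector form, $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol f+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ is Gaussian with mean zero and covariance matrix $\boldsymbol\Gamma=[\gamma_{ij}]$. Sampling times may be irregular or tied, and the errors need not be stationary.

### 2.2. Cross-validation with a bimodal kernel

A *kernel* is an even, Lipschitz, compactly supported function $K$ with $\int K=1$ and $\mu_2(K)=\int u^2K(u)du\ne0$. It may take negative values. We call it *bimodal* if $K(0)=0$, whatever its number of modes.

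Put $u_{ij}=(t_j-t_i)/h$ and $v_{k,i}=(Nh)^{-1}\sum_ju_{ij}^kK(u_{ij})$. The local linear smoother $\boldsymbol S$ has entries
$$
S_{ij}=\frac{(v_{2,i}-v_{1,i}u_{ij})K(u_{ij})}{Nh\,(v_{0,i}v_{2,i}-v_{1,i}^2)}. \tag{1}
$$
Given a pilot estimate $\widetilde{\boldsymbol\beta}$, let $\widetilde{\boldsymbol y}=\boldsymbol y-\boldsymbol X\widetilde{\boldsymbol\beta}$ and $\widehat{\boldsymbol f}=\boldsymbol S\widetilde{\boldsymbol y}$.

As in [10], a weight function $w$ excludes the boundary. Write $\langle\boldsymbol u,\boldsymbol v\rangle=N^{-1}\sum_iw(t_i)u_iv_i$ and $\|\boldsymbol u\|_w^2=\langle\boldsymbol u,\boldsymbol u\rangle$. Rows of $\boldsymbol S$ with $w(t_i)=0$ play no role and are set to zero. The loss and the criterion are
$$
L_K(h)=\|\widehat{\boldsymbol f}-\boldsymbol f\|_w^2,\qquad \mathrm{CV}_K(h)=\|\widetilde{\boldsymbol y}-\widehat{\boldsymbol f}\|_w^2 .
$$
For a bimodal kernel, deleting the $i$th observation from the smoother does not change the fit at $t_i$. Thus, $\mathrm{CV}_K$ is the leave-one-out criterion of [13], with weights. Let $\widehat h_K$ minimize it over $H_n=[\underline h,\overline h]$.

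## 3. Asymptotic properties

### 3.1. Asymptotic framework

Let $n$ index the stage of the asymptotics, and let $q$ be the limiting density of the sampling times. As in [4], a sequence $B_n\to\infty$ gives the temporal rate of expansion. The covariance accumulated up to time lag $x$, over all pairs of locations, is
$$
G_n(x)=N^{-2}\sum_{i,j}\frac{w(t_i)}{q(t_i)}\,\gamma_{ij}\,I(|t_i-t_j|\le x).
$$
We say that the errors have *memory exponent* $\alpha\in(0,1]$ if there are $\kappa_n>0$ and a constant $C$ such that

(A.1) $\max_i\sum_{j:\,t_j\in E}|\gamma_{ij}|\le CN\kappa_n|E|^{1-\alpha}$ for every interval $E$ of length $|E|\ge1/B_n$;

(A.2) $G_n(x_n)/(\kappa_nx_n^{1-\alpha})\to1$ whenever $x_n\to0$ and $B_nx_n\to\infty$.

Short memory corresponds to $\alpha=1$, and the Hurst index is $1-\alpha/2$. The remaining conditions, (C.1)–(C.4) in Appendix A, require a regular design, a smooth trend, a wide range $H_n$ and an accurate pilot estimate.

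### 3.2. Limit of the selected bandwidth

For an even, Lipschitz, compactly supported $g$, define
$$
U_\alpha(g)=-\int_0^\infty g'(u)u^{1-\alpha}du,\qquad V_\alpha(g)=U_\alpha(g*g).
$$
Thus, $U_1(g)=g(0)$, while $U_\alpha(g)=(1-\alpha)\int_0^\infty g(u)u^{-\alpha}du$ for $\alpha<1$. With $\varphi_g(\omega)=\int g(u)\cos(\omega u)du$ and $k_\alpha=\pi^{-1}\Gamma(2-\alpha)\sin(\pi\alpha/2)$, Parseval's formula gives
$$
U_\alpha(g)=k_\alpha\int_0^\infty\varphi_g(\omega)\omega^{\alpha-1}d\omega,\qquad V_\alpha(g)=k_\alpha\int_0^\infty\varphi_g(\omega)^2\omega^{\alpha-1}d\omega. \tag{2}
$$

Let $F=\int_0^1(f'')^2wq$. The asymptotic risk and its minimizer are
$$
R_K(h)=\tfrac14\mu_2(K)^2Fh^4+\kappa_nV_\alpha(K)h^{-\alpha},\qquad h_{\rm opt}=\left\{\frac{\alpha\kappa_nV_\alpha(K)}{\mu_2(K)^2F}\right\}^{1/(4+\alpha)}.
$$
The behavior of cross-validation is governed by the single number
$$
\tau_\alpha(K)=1-2U_\alpha(K)/V_\alpha(K).
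$$

**Theorem 1.** *Assume (A.1)–(A.2) and (C.1)–(C.4). For every kernel $K$,*
$$
\sup_{h\in H_n}|L_K(h)/R_K(h)-1|\xrightarrow{P}0.
$$
*Suppose further that $K$ is bimodal, and write $\tau=\tau_\alpha(K)$.*

(i) *If $\tau>0$, then*
$$
\frac{\widehat h_K}{h_{\rm opt}}\xrightarrow{P}\tau^{1/(4+\alpha)},\qquad \frac{L_K(\widehat h_K)}{\min_{H_n}L_K}\xrightarrow{P}\frac{4+\alpha\tau}{4+\alpha}\,\tau^{-\alpha/(4+\alpha)}.
$$

(ii) *If $\tau\le0$, these two ratios tend in probability to $0$ and $\infty$, respectively. If $\tau<0$, then also $\widehat h_K/\underline h\xrightarrow{P}1$.*

The selector is therefore asymptotically optimal exactly when $\tau_\alpha(K)=1$. Under short memory, this holds for every bimodal kernel, in agreement with [5,14]. Under long memory, it fails for every nonnegative kernel, because $U_\alpha(K)>0$. Moreover, $U_\alpha(K)$ and $V_\alpha(K)$ both tend to $1/2$ as $\alpha\to0$, so every fixed bimodal kernel breaks down under sufficiently strong memory.

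## 4. Selection of kernel

### 4.1. Calibration and its price

We seek a kernel that is *calibrated*, meaning that $\tau_\alpha(K)$ is close to one, for all $\alpha$ in a given range. It should also be a good kernel for estimation.

The minimum of $R_K$ depends on $K$ through $\{|\mu_2(K)|^{2\alpha}V_\alpha(K)^4\}^{1/(4+\alpha)}$. Signed kernels can make $\mu_2$ arbitrarily small, but this gain is not uniform in $f$. We therefore use the *worst-case risk constant*
$$
T_\alpha(K)=\{\overline\mu_2(K)^{2\alpha}V_\alpha(K)^4\}^{1/(4+\alpha)},\qquad \overline\mu_2(K)=\sup_{\omega>0}\frac{2|1-\varphi_K(\omega)|}{\omega^2}.
$$
Here, $\overline\mu_2(K)$ is the best constant in the bias bound $\|K_h*f-f\|_2\le\frac12\overline\mu_2h^2\|f''\|_2$ on the real line, where $K_h=K(\cdot/h)/h$. It equals $\mu_2(K)$ when $K\ge0$, so that $T_1$ is then the classical kernel constant. Neither $T_\alpha$ nor $\tau_\alpha$ changes when the kernel is rescaled.

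### 4.2. Kernels that absorb an unknown memory exponent

**Theorem 2.** *Let $0<a\le b\le1$ with $b\le2a$, let $K_0$ be a kernel, and let $\epsilon>0$. There is a bimodal kernel $K$, which is a finite linear combination of functions $K_0(\lambda\,\cdot)$ with $\lambda\ge1$, such that for every $\alpha\in[a,b]$,*
$$
|\tau_\alpha(K)-1|\le\epsilon,\qquad T_\alpha(K)\le(1+\epsilon)T_\alpha(K_0).
$$
*Moreover, in every model satisfying (A.1)–(A.2) and (C.1)–(C.4) with $\alpha\in[a,b]$,*
$$
P\Big\{L_K(\widehat h_K)\le(1+\epsilon)\min_{h\in H_n}L_{K_0}(h)\Big\}\to1 .
$$

The construction is explicit. For $b=1$ and $a>1/2$, it is
$$
K(u)=(1-\lambda^{-1})^{-m}\sum_{j=0}^m(-1)^j\binom mjK_0(\lambda^ju),\qquad m=\left\lfloor\frac{\lambda^{1/2}}{\log\lambda}\right\rfloor+1, \tag{3}
$$
with $\lambda$ large. Replacing $K_0(u)$ by $K_0(u)-K_0(\lambda u)$ makes a kernel bimodal, and (3) performs this operation $m$ times. Each operation multiplies $U_\alpha$ by $1-\lambda^{\alpha-1}$ and changes the function by a relative amount $\lambda^{-1/2}$ in $L^2$. Hence, we need $\lambda^{1-\alpha}\ll m\ll\lambda^{1/2}$, which is possible when $\alpha>1/2$. The endpoint $b=2a$ needs one further step.

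The kernel (3) has features of width $\lambda^{-m}$, so very large samples may be needed before the limit applies. Theorem 2 identifies what is attainable asymptotically and makes no finite-sample claim.

### 4.3. The barrier

Suppose now that $0<2a<b\le1$. Fix $r\in(a,b/2)$ and put
$$
\theta=1-\frac4\pi\arctan\sqrt{a/r}\in(0,1),\qquad \nu=\frac{2\theta}{1+\theta}. \tag{4}
$$

**Theorem 3.** *Let $0<2a<b\le1$, with $r$ and $\nu$ as above. There is $c>0$, depending only on $a,r,b$, such that every kernel $K$ satisfies $\Delta(K):=\max_{\alpha\in[a,r]}|\tau_\alpha(K)-1|>0$ and*
$$
T_b(K)\ge c\,\Delta(K)^{-4\nu/(4+b)}.
$$

For example, a kernel that is well calibrated on an interval of Hurst indices above $3/4$ must be very inefficient for independent errors.

Polynomial growth is the correct type of bound. Take a bimodal $K$ and a nonzero, even, Lipschitz, compactly supported $g$ with $g(0)=\int g=\int u^2g=0$. As $t\to\infty$, uniformly on $[a,b]$, the kernel $K+tg$ has $U_\alpha=O(t)$, $V_\alpha\asymp t^2$ and $\overline\mu_2=O(t)$. Tolerance $\epsilon$ can therefore always be reached with $T_b=O(\epsilon^{-2})$. We do not determine the best exponent.

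To combine the two theorems, let $T_\alpha^*$ be the infimum of $T_\alpha$ over all kernels, and define the price of calibration by
$$
\Pi(a,b)=\lim_{\epsilon\downarrow0}\ \inf\Big\{\max_{\alpha\in[a,b]}\frac{T_\alpha(K)}{T^*_\alpha}:\ K\text{ bimodal},\ \max_{\alpha\in[a,b]}|\tau_\alpha(K)-1|\le\epsilon\Big\}.
$$

**Corollary 1.** *For $0<a\le b\le1$, we have $\Pi(a,b)=1$ if $b\le2a$, and $\Pi(a,b)=\infty$ if $b>2a$. In particular, the price for Hurst indices in $[1/2,H]$ is one if $H\le3/4$ and infinite if $3/4<H<1$.*

The barrier persists when the kernel is allowed to depend on the sample size. Consider an equally spaced series $\boldsymbol y=\boldsymbol f+\boldsymbol\varepsilon$ with covariance matrix
$$
\boldsymbol\Gamma_\alpha=\int_{-\pi}^{\pi}\boldsymbol e_\omega\boldsymbol e_\omega^*\,|\omega|^{\alpha-1}d\omega,\qquad \boldsymbol e_\omega=(e^{\mathrm ik\omega})_{k=1}^N .
$$
For any real $N\times N$ matrix $\boldsymbol S$, put $\mathsf u_\alpha=N^{-1}\mathrm{tr}(\boldsymbol S\boldsymbol\Gamma_\alpha)$ and $\mathsf v_\alpha=N^{-1}\mathrm{tr}(\boldsymbol S\boldsymbol\Gamma_\alpha\boldsymbol S^\top)$. Then $\mathsf v_\alpha$ is the average variance of the fit, and
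$$
N^{-1}\mathrm E\|\boldsymbol y-\boldsymbol{Sy}\|^2=\mathrm{Var}(\varepsilon_1)+N^{-1}\mathrm E\|\boldsymbol{Sy}-\boldsymbol f\|^2-2\mathsf u_\alpha .
$$
Leave-block-out and one-sided cross-validation scores are of this form.

**Theorem 4.** *Let $0<2a<b\le1$, with $r$ and $\nu$ as above. Suppose that, for some $\lambda\in(0,\pi]$, the matrix $\boldsymbol S$ reproduces low frequencies in the sense that*
$$
N^{-1/2}\|\boldsymbol S\boldsymbol e_\omega-\boldsymbol e_\omega\|\le(\omega/\lambda)^2,\qquad 0<\omega\le\lambda .
$$
*If $|\mathsf u_\alpha|\le\Delta\mathsf v_\alpha$ for all $\alpha\in[a,r]$, then $\Delta>0$ and $\mathsf v_b\ge c\lambda^b\Delta^{-\nu}$, where $c>0$ depends only on $a,r,b$.*

For comparison, an ordinary local linear smoother has $\lambda\asymp(Nh)^{-1}$ and $\mathsf v_b\asymp\lambda^b$. Theorems 3 and 4 concern smoothers scored by their own uncorrected prediction errors. They do not restrict selectors that estimate $\alpha$.

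## 5. Examples

**A single series.** Let $t_i=i/N$ and $\gamma_{ij}=\rho(i-j)$. Direct summation gives (A.1)–(A.2) with $B_n=N$ and $\kappa_n\asymp N^{-\alpha}$ in two cases:

- $\rho$ is absolutely summable with a positive sum, and $\alpha=1$;
- $\rho(k)\sim c|k|^{-\alpha}$ with $c>0$ and $0<\alpha<1$.

**Memory created by spatial averaging.** For $d=2$, Gneiting [7] considered
$$
\gamma(\boldsymbol u_1,u_2)=\psi(u_2)^{-1}\exp\{-c_s\|\boldsymbol u_1\|/\psi(u_2)^{\eta/2}\},\qquad\psi(u)=1+c_t|u|^{\xi}.
$$
Take $1<\xi\le2$ and $0<\eta<1$, so that each site has summable autocovariances. Observe the field on an $n\times n$ unit grid at $n$ consecutive integer times, and rescale to $[0,1]^2\times[0,1]$. A Riemann sum gives
$$
\rho(k):=\sum_{\boldsymbol u\in\mathbb Z^2}\gamma(\boldsymbol u,k)\sim2\pi c_s^{-2}\psi(k)^{\eta-1},\qquad|k|\to\infty .
$$
The corresponding sum over the finite grid never exceeds $\rho(k)$. Its average over sites is $\rho(k)\{1+o(1)\}$ uniformly in $|k|\le n$, because the spatial range $\psi(k)^{\eta/2}$ is $o(n)$.

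Hence, if $\alpha=\xi(1-\eta)<1$, then (A.1)–(A.2) hold with $B_n=n$ and $\kappa_n\asymp n^{-2-\alpha}$. The values $\xi=1.544$ and $\eta=0.61$, fitted to Irish wind data in [7], give $\alpha\approx0.60$.

**The kernel of Liu et al.** For $K(u)=2\pi^{-1/2}u^2e^{-u^2}$, we have $\varphi_K(\omega)=(1-\omega^2/2)e^{-\omega^2/4}$, and (2) yields
$$
\tau_\alpha(K)=1-\frac{2^{1+\alpha/2}(1-\alpha)}{1-\alpha/2+\alpha^2/4}.
$$
This function increases with $\alpha$ and changes sign between $0.69$ and $0.70$. The kernel is not compactly supported, but Theorem 1 applies to its smooth truncations, whose constants are arbitrarily close to these.

In the Gneiting example with $\alpha\approx0.60$, cross-validation with this kernel therefore collapses to the smallest permitted bandwidth. The same model lies within the range $[1/2,1]$ covered by Theorem 2.

## Appendix A. Technical details

Let $Q_N$ be the empirical distribution function of the $t_i$. We impose the following conditions.

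(C.1) $\sup_t|Q_N(t)-Q(t)|=O(\zeta_n)$, where $Q$ has a continuous positive density $q$ on $[0,1]$.

(C.2) $f\in C^2[0,1]$, the weight $w\ge0$ is continuous with compact support in $(0,1)$, and $F>0$.

(C.3) $\overline h\to0$, $B_n\underline h\to\infty$, $\underline h/\zeta_n\to\infty$, and $\underline h\ll\kappa_n^{1/(4+\alpha)}\ll\overline h$.

(C.4) The covariates are uniformly bounded and fixed in number, and $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|=O_p(\kappa_n^{1/2})$.

**Remarks.** (C.1) is a weaker form of the design condition in [13]. (C.3) makes $H_n$ contain $h_{\rm opt}$ with room on both sides. (C.4) is void without covariates, and it asks for root-$N$ consistency when $\kappa_n\asymp1/N$.

In Lemmas 1–3, the kernel $K$ is fixed with support in $[-M,M]$, the conditions of Theorem 1 hold, and $n$ is large. All bounds are uniform in $h\in H_n$, and $C$ is a generic constant. A dot denotes $h\,\partial/\partial h$, which exists for almost every $h$. Write $\boldsymbol\chi=\boldsymbol{Sf}-\boldsymbol f$ and $R=R_K$.

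**Lemma 1.** *Uniformly over $i$ with $w(t_i)>0$ and over all $j,k$,*

(a) $S_{ij}=\{K(u_{ij})+o(1)I(|u_{ij}|\le M)\}/\{Nhq(t_i)\}$;

(b) $|S_{ij}|+|\dot S_{ij}|\le C(Nh)^{-1}I(|u_{ij}|\le M)$;

(c) $\chi_i=\frac12\mu_2h^2f''(t_i)+o(h^2)$ *and* $|\dot\chi_i|\le Ch^2$;

(d) $\sum_lw(t_l)S_{lj}S_{lk}=(Nh)^{-1}\big\{\frac{w(t_j)}{q(t_j)}(K*K)(u_{jk})+o(1)I(|u_{jk}|\le2M)\big\}$.

**Proof.** By (C.1) and (C.3), an interval of length $O(h)$ contains $O(Nh)$ sampling times. Integration by parts against $Q_N-Q$ also gives
$$
(Nh)^{-1}\sum_jg\{(t_j-t)/h\}=q(t)\int g+o(1). \tag{5}
$$
This holds uniformly over $t$ in compact subsets of $(0,1)$ and over $g$ supported in $[-M,M]$ with a bounded Lipschitz constant. Thus, $(v_{0,i},v_{1,i},v_{2,i})=q(t_i)(1,0,\mu_2)+o(1)$, and (a) follows from (1).

Each $u^kK(u)$ is Lipschitz with compact support, so $\dot v_{k,i}=O(1)$. Differentiating (1) gives (b).

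Since $\boldsymbol S$ reproduces linear functions,
$$
\chi_i=\sum_jS_{ij}\{f(t_j)-f(t_i)-f'(t_i)(t_j-t_i)\}.
$$
The expression in braces does not depend on $h$, and it equals $h^2u_{ij}^2f''(t_i)/2+o(h^2)$ when $|u_{ij}|\le M$. Now (a), (b) and (5) give (c).

In (d), the sum and the leading term vanish unless $t_j$ is within $Mh$ of the support of $w$. In that case, use (a), the uniform continuity of $w/q^2$, and (5) with $t=t_j$ and $g(u)=K(u)K(u_{jk}-u)$. □

**Lemma 2.** *We have*
$$
\mathrm E\langle\boldsymbol\varepsilon,\boldsymbol{S\varepsilon}\rangle=\kappa_nh^{-\alpha}\{U_\alpha(K)+o(1)\},\qquad \mathrm E\|\boldsymbol{S\varepsilon}\|_w^2=\kappa_nh^{-\alpha}\{V_\alpha(K)+o(1)\}.
$$

**Proof.** Take $g=K$ for the first expectation and $g=K*K$ for the second. By Lemma 1(a), Lemma 1(d) and (A.1), the expectation equals
$$
\frac1{N^2h}\sum_{i,j}\frac{w(t_i)}{q(t_i)}\gamma_{ij}\,g(u_{ij})+o(\kappa_nh^{-\alpha}).
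$$
Since $g(u)=-\int_0^{2M}g'(v)I(|u|\le v)dv$, the first term is $-h^{-1}\int_0^{2M}g'(v)G_n(hv)dv$.

Along any sequence $h\in H_n$, the ratio $G_n(hv)/(\kappa_nh^{1-\alpha})$ is bounded on $(0,2M]$ by (A.1). It tends to $v^{1-\alpha}$ by (A.2). Dominated convergence completes the proof. □

**Lemma 3.** *Let $Z(h)$ be any of*
$$
\langle\boldsymbol\varepsilon,\boldsymbol\chi\rangle,\quad\langle\boldsymbol{S\varepsilon},\boldsymbol\chi\rangle,\quad\kappa_n^{1/2}\langle\boldsymbol\varepsilon,\boldsymbol S\boldsymbol X_l\rangle,\quad\langle\boldsymbol\varepsilon,\boldsymbol{S\varepsilon}\rangle-\mathrm E\langle\boldsymbol\varepsilon,\boldsymbol{S\varepsilon}\rangle,\quad\|\boldsymbol{S\varepsilon}\|_w^2-\mathrm E\|\boldsymbol{S\varepsilon}\|_w^2,
$$
*where $\boldsymbol X_l$ is a column of $\boldsymbol X$. Then $\sup_{H_n}|Z|/R\xrightarrow{P}0$.*

**Proof.** Taking $E=[0,1]$ in (A.1) gives $\sum_{i,j}|\gamma_{ij}|\le CN^2\kappa_n$. By Lemma 1(b), the absolute row and column sums of $\boldsymbol S$ and $\dot{\boldsymbol S}$ are bounded.

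In the first three cases, $Z$ and $\dot Z$ have the form $N^{-1}\sum_ic_i\varepsilon_i$ with $\max_i|c_i|\le C(h^2+\kappa_n^{1/2})$. Their variances are thus at most $C\kappa_n(h^4+\kappa_n)$.

In the last two cases, $Z$ and $\dot Z$ are centered versions of $N^{-1}\boldsymbol\varepsilon^\top\boldsymbol A\boldsymbol\varepsilon$, where $\boldsymbol A$ is symmetric and $|A_{ij}|\le C(Nh)^{-1}I(|u_{ij}|\le2M)$. By (A.1),
$$
\max_{i,j}|(\boldsymbol{A\Gamma})_{ij}|\le C\kappa_nh^{-\alpha},\qquad\sum_{i,j}|(\boldsymbol{A\Gamma})_{ij}|\le CN^2\kappa_n .
$$
The Gaussian variance $2N^{-2}\mathrm{tr}(\boldsymbol{A\Gamma A\Gamma})$ is therefore at most $C\kappa_n^2h^{-\alpha}$.

In every case, $\mathrm EZ^2+\mathrm E\dot Z^2\le Ch^\alpha R(h)^2$. Put $h_k=2^{-k}\overline h$ for $k\ge0$. On each nonempty block $[h_k/2,h_k]\cap H_n$, we have $R(h)\asymp R(h_k)$ and $\sup|Z|\le|Z(h_k)|+\int|\dot Z|\,dh/h$. Consequently,
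$$
\mathrm E\sup_{H_n}|Z|/R\le C\sum_{k\ge0}h_k^{\alpha/2}=O(\overline h^{\,\alpha/2})\to0. \qquad\square
$$

**Lemma 4.** *Let $0<a<r<b/2\le1/2$, and let $\nu$ be given by (4). Let $s$ and $\sigma$ be real measurable functions on $(0,\infty)$ with $|s|\le\sigma$. Suppose that $|1-s(\omega)|\le\omega^2$ and $\sigma(\omega)\le2$ for $\omega\le1$. Put $J_\alpha=\int_0^\infty\sigma^2\omega^{\alpha-1}d\omega$, and assume $J_b<\infty$. If*
$$
\Big|\int_0^\infty s(\omega)\omega^{\alpha-1}d\omega\Big|\le\Delta J_\alpha\qquad\text{for all }\alpha\in[a,r],
$$
*then $\Delta>0$ and $J_b\ge c\Delta^{-\nu}$, where $c>0$ depends only on $a,r,b$.*

**Proof.** First, $J_b\ge\int_0^1(1-\omega^2)^2d\omega=8/15$. Define
$$
\Phi(z)=1+z\int_0^1\{s(\omega)-1\}\omega^{z-1}d\omega+z\int_1^\infty s(\omega)\omega^{z-1}d\omega .
$$
By the Cauchy–Schwarz inequality, $\int_1^\infty|s|\omega^{x-1}d\omega\le\{J_b/(b-2x)\}^{1/2}$ for $x<b/2$. Hence, $\Phi$ is analytic on $-2<\operatorname{Re}z<b/2$, with $\Phi(0)=1$. For $|z|\le r$,
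$$
|\Phi(z)|\le1+\frac r{2-r}+r\Big(\frac{J_b}{b-2r}\Big)^{1/2}\le CJ_b^{1/2}.
$$

For $\alpha\in[a,r]$, we have $\Phi(\alpha)=\alpha\int_0^\infty s\,\omega^{\alpha-1}d\omega$ and $J_\alpha\le4/\alpha+J_b$. Thus,
$$
|\Phi(\alpha)|\le\Delta(4+J_b)\le9\Delta J_b .
$$
If $\Delta=0$, the identity theorem contradicts $\Phi(0)=1$.

Now consider the disc $|z|<r$ slit along $[a,r)$. The harmonic measure of the slit at the origin is the number $\theta$ in (4). To see this, map the tip of the slit to the center of the unit disc by a Möbius transformation and take a square root. The domain becomes the upper half-disc, the slit becomes the diameter, and the origin becomes $\mathrm i\sqrt{a/r}$. At $\mathrm iy$, the diameter has harmonic measure $1-(4/\pi)\arctan y$.

The two-constants theorem [16, Section 4.3] bounds the subharmonic function $\log|\Phi|$ by the harmonic average of its boundary bounds. It gives
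$$
1=|\Phi(0)|\le(9\Delta J_b)^\theta\,(CJ_b^{1/2})^{1-\theta}.
$$
Solving for $J_b$ proves the lemma. □

**Proof of Theorem 1.** Let $\boldsymbol\delta=\boldsymbol X(\boldsymbol\beta-\widetilde{\boldsymbol\beta})$, so that $\widehat{\boldsymbol f}-\boldsymbol f=\boldsymbol\chi+\boldsymbol{S\varepsilon}+\boldsymbol{S\delta}$. By Lemma 1(c) and Lemmas 2–3,
$$
\|\boldsymbol\chi+\boldsymbol{S\varepsilon}\|_w^2=R\{1+o_p(1)\}
$$
uniformly in $h$. By (C.4), $\|\boldsymbol\delta\|_w+\|\boldsymbol{S\delta}\|_w=O_p(\kappa_n^{1/2})$. This is uniformly $o_p(R^{1/2})$, because $R\ge V_\alpha(K)\kappa_n\overline h^{\,-\alpha}$. The first assertion follows.

Next,
$$
\mathrm{CV}_K(h)-\|\boldsymbol\varepsilon+\boldsymbol\delta\|_w^2=L_K(h)-2\langle\boldsymbol\varepsilon,\boldsymbol{S\varepsilon}\rangle-2\langle\boldsymbol\varepsilon,\boldsymbol\chi\rangle-2\langle\boldsymbol\varepsilon,\boldsymbol{S\delta}\rangle-2\langle\boldsymbol\delta,\widehat{\boldsymbol f}-\boldsymbol f\rangle .
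$$
The last three terms are uniformly $o_p(R)$, by Lemma 3, (C.4) and the Cauchy–Schwarz inequality. Put $h=xh_{\rm opt}$, and let $\Psi_n(x)$ be the left side divided by $\kappa_nV_\alpha(K)h_{\rm opt}^{-\alpha}$. By Lemmas 2–3, there is $\eta_n=o_p(1)$, free of $x$, such that
$$
|\Psi_n(x)-\Psi(x)|\le\eta_n(\alpha x^4/4+x^{-\alpha}),\qquad\Psi(x)=\alpha x^4/4+\tau x^{-\alpha}. \tag{6}
$$
On the same scale, $R$ equals $\alpha x^4/4+x^{-\alpha}$. By (C.3), the range of $x$ expands to $(0,\infty)$. Write $\widehat x=\widehat h_K/h_{\rm opt}$.

If $\tau>0$, then $\Psi_n/\Psi\to1$ uniformly in probability. The function $\Psi$ diverges at $0$ and $\infty$ and has the unique minimizer $\tau^{1/(4+\alpha)}$. Hence, $\widehat x$ converges to this value, and substitution in $R$ gives (i).

If $\tau\le0$, fix $x_0>0$. When $\eta_n<1$, the lower bound for $\Psi_n$ in (6) increases with $x$. Therefore,
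$$
\inf_{x\ge x_0}\Psi_n(x)\ge\Psi(x_0)-o_p(1),\qquad\text{whereas}\qquad \Psi_n(x_0/2)\xrightarrow{P}\Psi(x_0/2)<\Psi(x_0).
$$
Thus, $\widehat x\xrightarrow{P}0$, and the loss ratio diverges.

Finally, let $\tau<0$ and $\underline x=\underline h/h_{\rm opt}$. The inequality $\Psi_n(\widehat x)\le\Psi_n(\underline x)$ reads $\tau\widehat x^{-\alpha}\{1+o_p(1)\}\le\tau\underline x^{-\alpha}\{1+o_p(1)\}$. Together with $\widehat x\ge\underline x$, this gives $\widehat x/\underline x\xrightarrow{P}1$. □

**Proof of Theorem 2.** On even, Lipschitz, compactly supported functions, define
$$
J_\alpha(g)=\int_0^\infty\varphi_g^2\,\omega^{\alpha-1}d\omega,\qquad\|g\|_*=\int(1+u^2)|g(u)|du+J_b(g)^{1/2}.
$$
For $\alpha\in[a,b]$, we have $J_\alpha(g)\le a^{-1}(\int|g|)^2+J_b(g)$. For kernels, $|\overline\mu_2(K)-\overline\mu_2(K_0)|\le\int u^2|K-K_0|$.

Hence, if $\|g-K_0\|_*\to0$, then $K=g/\int g$ is eventually a kernel. Its constants $\mu_2$, $\overline\mu_2$ and $V_\alpha$ tend to those of $K_0$, uniformly on $[a,b]$, where $V_\alpha(K_0)$ is bounded away from zero. If also $g(0)=0$ and $\max_{[a,b]}|U_\alpha(g)|\to0$, then $K$ is bimodal and $\tau_\alpha(K)\to1$ uniformly.

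By Theorem 1, the limit in probability of $L_K(\widehat h_K)/\min_{H_n}L_{K_0}$ is
$$
\frac{4+\alpha\tau}{4+\alpha}\,\tau^{-\alpha/(4+\alpha)}\left\{\frac{|\mu_2(K)|^{2\alpha}V_\alpha(K)^4}{|\mu_2(K_0)|^{2\alpha}V_\alpha(K_0)^4}\right\}^{1/(4+\alpha)},\qquad \tau=\tau_\alpha(K),
$$
which then tends to one uniformly. It thus suffices to find, for each $\epsilon'>0$, a function $g$ of the stated form with
$$
g(0)=0,\qquad\|g-K_0\|_*\le2\epsilon',\qquad\max_{\alpha\in[b/2,\,b]}|U_\alpha(g)|\le\epsilon' .
$$

Let $(D_\lambda g)(u)=\lambda g(\lambda u)$. For $\lambda\ge1$, (2) gives
$$
U_\alpha(D_\lambda g)=\lambda^\alpha U_\alpha(g),\qquad J_b(D_\lambda g)=\lambda^bJ_b(g),\qquad\|D_\lambda g\|_*\le\lambda^{b/2}\|g\|_* . \tag{7}
$$

*Step 1: the endpoint $b/2$.* The operator $P=2^{-b/2}D_2$ preserves both $U_{b/2}$ and the inner product associated with $J_b$. Put
$$
g_1=K_0-k^{-1}\sum_{j=1}^kP^jK_0,
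$$
so that $U_{b/2}(g_1)=0$. Both $\int(1+u^2)|P^jK_0|$ and $\sup|\varphi_{P^jK_0}|$ are $O(2^{-jb/2})$.

Since $K_0$ is Lipschitz with compact support, $\varphi_{K_0}$ is bounded and integrable, and so $\int_0^\infty|\varphi_{K_0}|\omega^{b-1}d\omega<\infty$. The inner product of $P^iK_0$ and $P^jK_0$ is therefore $O(2^{-|i-j|b/2})$. It follows that $\|g_1-K_0\|_*=O(k^{-1/2})$.

Fix $k$ so that this norm is at most $\epsilon'$. By continuity, there is $\delta\in(0,b/2)$ with $|U_\alpha(g_1)|\le\epsilon'$ on $[b/2,b/2+\delta]$.

*Step 2: the rest of the range.* For large $\lambda$, put
$$
g=(I-\lambda^{-1}D_\lambda)(I-\lambda^{-b}D_\lambda)^\ell g_1,\qquad \ell=\lfloor\lambda^{b/2}/\log\lambda\rfloor .
$$
The first factor ensures that $g(0)=0$. By (7), both $\lambda^{-1}D_\lambda$ and $\lambda^{-b}D_\lambda$ have operator norm at most $\lambda^{-b/2}$. Hence,
$$
\|g-g_1\|_*\le\{(1+\lambda^{-b/2})^{\ell+1}-1\}\|g_1\|_*\to0\qquad(\lambda\to\infty).
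$$
Again by (7),
$$
U_\alpha(g)=(1-\lambda^{\alpha-1})(1-\lambda^{\alpha-b})^\ell\,U_\alpha(g_1).
$$
The multiplier lies in $[0,1]$ for all $\alpha\le b$. On $[b/2+\delta,b]$, it is at most $\exp(-\ell\lambda^{\delta-b/2})$, which tends to zero. Thus, $g$ has the required properties for large $\lambda$.

If $a>b/2$, only $\alpha\ge a$ matters, so one may omit Step 1 and take $g_1=K_0$. For $b=1$, this gives (3). □

**Proof of Theorem 3.** Rescale $K$ so that $\overline\mu_2(K)=2$, which gives $|1-\varphi_K(\omega)|\le\omega^2$. By (2), the hypotheses of Lemma 4 hold with $s=\varphi_K$, $\sigma=|\varphi_K|$ and $\Delta=\Delta(K)/2$. The result follows because $T_b(K)=(4^bk_b^4J_b^4)^{1/(4+b)}$. □

**Proof of Corollary 1.** The case $b>2a$ follows from Theorem 3. For $b\le2a$, by Theorem 2 it suffices to find kernels for which $T_\alpha/T_\alpha^*\to1$ uniformly on $[a,b]$.

Let $\varphi^*(\omega)=(1-\omega^2)_+$ be Pinsker's filter [15]. Every kernel with $\overline\mu_2=2$ has $|\varphi_K|\ge\varphi^*$. Therefore,
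$$
T_\alpha^*\ge\Big[4^\alpha\Big\{k_\alpha\int_0^1(1-\omega^2)^2\omega^{\alpha-1}d\omega\Big\}^4\Big]^{1/(4+\alpha)}. \tag{8}
$$

Take an even Schwartz probability density $p$ whose Fourier transform has compact support, and set $\phi_\eta=\varphi^**\{\eta^{-1}p(\cdot/\eta)\}$. Then $\phi_\eta/\phi_\eta(0)$ is the transform of an even, smooth, compactly supported function $K_\eta$ with integral one.

As $\eta\to0$, we have $\phi_\eta\to\varphi^*$ uniformly and in $L^2$, and $\phi_\eta''\to-2$ uniformly on $[-1/2,1/2]$. For small $\eta$, it follows that $K_\eta$ is a kernel and that $\phi_\eta$ is maximized at zero. Moreover, $\phi_\eta''\ge-2$ everywhere, because $(\varphi^*)''\ge-2$ as a distribution. Thus, $0\le\phi_\eta(0)-\phi_\eta(\omega)\le\omega^2$, and
$$
\overline\mu_2(K_\eta)\le2/\phi_\eta(0)\to2 .
$$
Splitting the integral at $\omega=1$ shows that $J_\alpha(K_\eta)\to\int_0^1(1-\omega^2)^2\omega^{\alpha-1}d\omega$ uniformly on $[a,1]$. Hence, $T_\alpha(K_\eta)$ approaches the bound (8) uniformly. □

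**Proof of Theorem 4.** For $0<\omega\le\pi/\lambda$, define
$$
s(\omega)=N^{-1}\operatorname{Re}(\boldsymbol e_{\lambda\omega}^*\boldsymbol S\boldsymbol e_{\lambda\omega}),\qquad\sigma(\omega)=N^{-1/2}\|\boldsymbol S\boldsymbol e_{\lambda\omega}\|,
$$
and set both to zero for larger $\omega$. Since $\boldsymbol S$ is real,
$$
\mathsf u_\alpha=2\lambda^\alpha\int_0^\infty s\,\omega^{\alpha-1}d\omega,\qquad \mathsf v_\alpha=2\lambda^\alpha\int_0^\infty\sigma^2\omega^{\alpha-1}d\omega .
$$
The Cauchy–Schwarz inequality gives $|s|\le\sigma$. The assumption on $\boldsymbol S$ gives $|1-s(\omega)|\le\omega^2$ and $\sigma(\omega)\le2$ for $\omega\le1$. Lemma 4 now yields the result. □
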